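# Holevo Information Bounded by Fisher Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information carried by a one-parameter family of states is bounded by the length of the family in the Fisher metric. We ask whether, with several parameters, it is bounded by the volume. In general it is not, but for pure states a nondegenerate Berry curvature restores the bound, and we find the optimal power of the curvature. For families that are holomorphic in $m$ complex parameters we also find the optimal coefficient of the volume: up to a boundary term, there are at most $m!$ states per Planck cell. For one complex parameter the result reads $\chi\le\ln(1+V/4\pi+4L)$, where $V$ and $L$ are the Fisher area and perimeter. The bounds are non-asymptotic and hold for every prior. We apply them to quantum metrology and communication.

Górecki, Lu, Macchiavello and Maccone [1] proved that, for any prior on an interval, the Holevo information $\chi$ of a family of states and its quantum Fisher information (QFI) $F$ satisfy
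$$\chi\le\ln\Big(1+\frac12\int_a^b d\phi\,\sqrt{F(\phi)}\Big).\tag{1}$$
The mutual information (MI) of any measurement therefore obeys the same bound. As they point out, the integral is the size of the parameter region in the Fisher metric, so neither the prior nor the parametrization enters. Other relations between information and Fisher information are known [2–4], including recent multiparameter bounds on finite intervals [5].

With $d$ parameters the size of the region is its volume $V=\int\sqrt{\det F}$, which governs the capacity of regular classical models in the limit of many samples [6]. Does it also bound the information in a single sample? There is an obstacle: a long thin spike has almost no volume, yet it can pass through many orthogonal states.

Here we show that such spikes are forbidden by the Berry curvature, the quantity that makes parameters incompatible in local estimation [7]. This gives a volume bound with no general classical counterpart. We then determine its optimal constant for holomorphic families, where the incompatibility is maximal.

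***Bounding Holevo information by Fisher volume.—*** Let $\psi_\phi$ be a smooth family of pure states, where $\phi$ ranges over a compact $d$-dimensional manifold $\Omega$ with smooth, possibly empty, boundary. The prior $p$ is any probability measure on $\Omega$, and $\chi=S(\rho)$ with $\rho=\int p(d\phi)|\psi_\phi\rangle\langle\psi_\phi|$. The QFI matrix $F$ and the antisymmetric matrix $U$, which is twice the Berry curvature up to sign, are defined by
$$F_{ij}+iU_{ij}=4\langle\partial_i\psi|\big(1-|\psi\rangle\langle\psi|\big)|\partial_j\psi\rangle .$$
Set
$$dV=\sqrt{\det F}\,d^d\phi,\qquad V=\int_\Omega dV,\qquad \beta=\sqrt{\det U/\det F}\le1 .$$
For $d=2$, $\beta$ is Matsumoto's incompatibility parameter [7].

We also need the size of the boundary. The trace distance $\delta(\psi,\psi')=(1-|\langle\psi|\psi'\rangle|^2)^{1/2}$ is at most half the Fisher length of any path joining the two states. An $r$-net of a set of states is a finite subset lying within distance $r$ of each of them. Let $n(r)$ be the smallest size of an $r$-net of the boundary states, let $A$ be the $(d-1)$-dimensional Fisher volume of $\partial\Omega$, and put
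$$B=A+\sup_{0<r\le1}r^{d-1}n(r).$$
Throughout, $C$ denotes constants that depend only on $d$. The quantity $B$ is controlled by the QFI on the boundary alone. For instance, a ball of radius $R$ with $F\le F_{\max}\mathbb 1$ on its surface has $B\le C(1+R\sqrt{F_{\max}})^{d-1}$.

**Theorem 1.** *Let $d=2m$ and suppose that $\det U$ vanishes nowhere. Then*
$$\chi\le\ln\big[C(W+B)\big],\qquad W=\min\Big\{\frac{V}{\beta_{\min}^{\,d-1}},\ \int_\Omega\frac{dV}{\beta^{d}}\Big\}.\tag{2}$$
*The exponent $d-1$ cannot be lowered.*

In particular, $V$ and $B$ alone do not bound $\chi$. The restriction to even $d$ is also essential: for odd $d\ge3$ there is no such bound, even when $U$ has maximal rank (App. C).

We call the family *holomorphic* if $\Omega\subset\mathbb C^m$ and $\psi_z=f(z)/|f(z)|$, with $f$ holomorphic and nonzero on a neighborhood of $\Omega$. Then $\beta=1$ wherever it is defined, so these are coherent models in the sense of [7,8]. Examples are optical and spin coherent states, squeezed states, and matrix product states with complex entries.

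**Theorem 2.** *For every holomorphic family,*
$$\chi\le\ln\Big(m!\,\frac{V}{(4\pi)^m}+CB\Big).\tag{3}$$
*The factor $m!$ cannot be lowered, whatever the value of $C$, even when $\Omega$ is a ball.*

**Theorem 3.** *For a holomorphic family on a region of $\mathbb C$ bounded by one closed curve of Fisher length $L$,*
$$\chi\le\ln\Big(1+\frac{V}{4\pi}+4L\Big).\tag{4}$$

Spin-$j$ coherent states, $f(z)=(1,z)^{\otimes2j}$, saturate (4) in the limit of large discs. There $V/4\pi\to2j$ and $L\to0$, while the prior $dV/V$ gives $e^\chi\to2j+1$. A term linear in $L$ is unavoidable, as optical coherent states in a thin neighborhood of a long segment show. We do not claim that its coefficient 4 is optimal.

A parameter-independent channel cannot increase $\chi$, so the theorems also cover mixed states, with $F$ and $U$ evaluated on any purification that meets the hypotheses.

In the proofs we take the Hilbert space $\mathcal H$ to be finite dimensional. The general case follows by projecting on the first $n$ basis vectors and renormalizing. Indeed, the projected families converge in $C^1$, distances grow by at most a factor $1+o(1)$, and the entropy is lower semicontinuous.

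We start from the Gibbs inequality, valid for any Hermitian $K$,
$$\chi\le\operatorname{Tr}\rho K+\ln\operatorname{Tr}e^{-K}.\tag{5}$$
We build $K$ from nets, in the spirit of classical metric entropy bounds [9].

**Lemma 1.** *Given finite sets of states $Z,M_0,M_1,\dots$, a number $\lambda>0$ and an integer $J\ge1$, there is $K\ge0$ that annihilates $Z$ and satisfies*
$$\langle\psi|K|\psi\rangle\le\lambda\sum_j\delta(\psi,M_j)^2,\qquad \operatorname{Tr}e^{-K}\le|Z|+\sum_je^{-\lambda j}|M_j|+e^{-\lambda J}\dim\mathcal H .$$

*Proof.* Let $E_j$ be the span of $Z\cup M_0\cup\dots\cup M_j$, let $Q_j$ project on $E_j^\perp$, and take $K=\lambda\sum_{j<J}Q_j$. Then $\langle\psi|Q_j|\psi\rangle\le\delta(\psi,M_j)^2$. Moreover, $K$ equals $0$ on $E_0$, $\lambda j$ on $E_j\ominus E_{j-1}$ for $0<j<J$, and $\lambda J$ on the rest. $\square$

We always let $J\to\infty$ in the final estimate, so we omit the last term.

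*Proof of Theorem 1.* We adapt the monotonicity argument for pseudoholomorphic curves [10]. Let $r\le1/2$, and let $\psi_x$ be a state of the family farther than $r$ from all boundary states. For $s\le r$, the set $\Omega_s=\{\phi:\delta(\psi_\phi,\psi_x)\le s\}$ avoids $\partial\Omega$. On it we choose phases so that
$$\psi_\phi=\sqrt{1-|v|^2}\,\psi_x+v,\qquad v\perp\psi_x,\qquad |v|=\delta(\psi_\phi,\psi_x).$$
Then $F\ge4(1-|v|^2)|dv|^2\ge|dv|^2$ and $U_{ij}=4\operatorname{Im}\langle\partial_iv|\partial_jv\rangle$. Hence, with the orientation defined by $U$, the form $\beta\,dV$ is the pullback under $v$ of $4^m\omega_0^m/m!$, where $\omega_0$ is the standard symplectic form.

Almgren's theorem [11] states that a $(d-1)$-dimensional integral cycle of mass $a$, in a Euclidean space of any dimension, bounds an integral current of mass at most $Ca^{d/(d-1)}$. The form $\omega_0^m/m!$ is exact, and it is at most one on orthonormal frames. For almost every $s$ the set $\partial\Omega_s$ is smooth, with Fisher volume $a(s)$. Filling the cycle $v(\partial\Omega_s)$ and using Stokes' theorem gives
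$$\int_{\Omega_s}\beta\,dV\le C\,a(s)^{d/(d-1)}.\tag{6}$$

Let $b$ be either the function $\beta$ or the constant $\beta_{\min}$, and set
$$P(s)=\int_{\Omega_s}b\,dV,\qquad R(s)=\int_{\Omega_s}b^{-d}\,dV.$$
Both are nondecreasing and positive for $s>0$. Since $|v|$ is 1-Lipschitz, the coarea formula gives $P'\ge\int_{\partial\Omega_s}b$ and $R'\ge\int_{\partial\Omega_s}b^{-d}$ almost everywhere. By (6) and Hölder's inequality,
$$P^{(d-1)/d}\le Ca\le C\,(P')^{d/(d+1)}(R')^{1/(d+1)} .$$
Equivalently, $1\le C[(P^{1/d^2})']^{d/(d+1)}(R')^{1/(d+1)}$. Integrating over $(0,r)$ and using Hölder's inequality again,
$$r^d\le C\,P(r)^{1/(d+1)}R(r)^{d/(d+1)} .$$
For $b=\beta_{\min}$ this reads $r^d\le C\beta_{\min}^{1-d}\int_{\Omega_r}dV$. For $b=\beta$ we have $P\le R$, so $r^d\le C\int_{\Omega_r}\beta^{-d}dV$.

Now take a maximal collection of such states $\psi_x$ at mutual distances greater than $2r$. Their sets $\Omega_r$ are disjoint, so there are at most $CWr^{-d}$ of them. Together with an $r$-net of the boundary, they form a $2r$-net of the whole family. Thus the family has $2^{-j}$-nets $M_j$ with $|M_j|\le C(W+B)2^{jd}$. Lemma 1 with $Z=\emptyset$ and $e^\lambda=2^{d+1}$, inserted in (5), gives (2). Optimality is shown in App. C. $\square$

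***The bound for holomorphic families.—*** Covering the interior with nets loses a constant factor. To avoid this loss we use nets only on the boundary, and control the interior through the zeros of random linear functionals.

Call a linear map $G:\mathcal H\to\mathbb C^m$ *regular* if $Gf$ has no zero on $\partial\Omega$ and has an invertible Jacobian at each of its zeros. Its zero set $Z\subset\Omega$ is then finite.

**Lemma 2.** *Let $G$ be regular, and let $K\ge0$ annihilate $\psi_z$ for all $z\in Z$. If $\langle\psi_z|K|\psi_z\rangle\le t|G\psi_z|^2$ on $\partial\Omega$, then the same holds on all of $\Omega$.*

*Proof.* Write $g=Gf$ and fix an interior point $z_0\notin Z$. After a unitary rotation of $\mathbb C^m$, $z_0$ lies in the analytic set $\mathcal C=\{g_2=\dots=g_m=0\}$, which is all of $\Omega$ if $m=1$. Every component of $\mathcal C$ has positive dimension, and $|g|=|g_1|$ on $\mathcal C$.

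Near a point of $Z$, the map $g$ is a coordinate system in which $\mathcal C$ is the $g_1$ axis, and $K^{1/2}f$ vanishes at the origin. Hence $h=K^{1/2}f/g_1$ extends holomorphically to all of $\mathcal C$, continuously up to $\partial\Omega$. Since $\mathbb C^m$ contains no compact analytic set of positive dimension, the component through $z_0$ reaches $\partial\Omega$, where $|h|^2\le t$. The maximum principle on analytic sets [12] gives $|h(z_0)|^2\le t$. $\square$

*Proof of Theorems 2 and 3.* Let $G$ be random and almost surely regular, with $\mathbb E\,G^\dagger G=mY$ and $0\le Y\le1$. Suppose that we have random finite sets $M_j$ such that
$$\delta(\psi,M_j)\le\epsilon\,2^{-j}|G\psi|\quad\text{for all boundary states }\psi.\tag{7}$$
Let $K$ be the operator of Lemma 1 for these sets and the states $\psi_z$, $z\in Z$. It satisfies $\langle\psi|K|\psi\rangle\le\frac43\lambda\epsilon^2|G\psi|^2$ on the boundary, and therefore on the whole family by Lemma 2.

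Put $\bar K=\mathbb EK$ and $\kappa=\frac43m\lambda\epsilon^2$. Averaging over $G$ and the prior gives $\operatorname{Tr}\rho(\bar K-\kappa Y)\le0$. By (5), the Golden–Thompson inequality and $\bar K\ge0$,
$$e^\chi\le\operatorname{Tr}\big(e^{-\bar K}e^{\kappa Y}\big)\le\operatorname{Tr}e^{-\bar K}+\operatorname{Tr}(e^{\kappa Y}-1).$$
Since $\operatorname{Tr}e^{-K}$ is convex in $K$, we obtain
$$e^\chi\le\mathbb E|Z|+\sum_je^{-\lambda j}\,\mathbb E|M_j|+(e^\kappa-1)\operatorname{Tr}Y.\tag{8}$$

We now choose $G$ so that only the first term involves the interior. Let $\Pi$ project on the span of a smallest $\frac12$-net of the boundary states. Take $Y=\Pi+\eta(1-\Pi)$ with $0<\eta\le1/\dim\mathcal H$. Then
$$\operatorname{Tr}Y\le CB,\qquad y:=\langle\psi|Y|\psi\rangle\ge\tfrac34\ \text{ on the boundary}.$$
Let $G=\Gamma Y^{1/2}$, where $\Gamma$ is an $m\times\dim\mathcal H$ matrix of independent standard complex Gaussians. For each $z$ the map $\Gamma\mapsto Gf(z)$ is onto $\mathbb C^m$, and $\partial\Omega$ has real dimension $2m-1$. So $G$ is almost surely regular, by parametric transversality.

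The Crofton formula for Gaussian holomorphic systems [13] states that
$$\mathbb E|Z|=\int_\Omega\omega_Y^m,\qquad \omega_Y=\frac{i}{2\pi}\partial\bar\partial\ln\langle f|Y|f\rangle.\tag{9}$$
For $Y=1$ the integral equals
$$D:=\int_\Omega\omega_1^m=\frac{m!\,V}{(4\pi)^m}.$$
We have $\omega_Y-\omega_1=d\alpha$ with $\alpha=\frac{i}{4\pi}(\bar\partial-\partial)\ln y$. Stokes' theorem then gives
$$\mathbb E|Z|=D+\int_{\partial\Omega}\alpha\wedge\sum_{k=0}^{m-1}\omega_Y^k\wedge\omega_1^{m-1-k}.\tag{10}$$

All these forms are pulled back from projective space. At a state with $y\ge3/4$ we have $0\le\omega_Y\le\frac43\omega_1$, because $Y^{1/2}$ is a contraction. For a unit vector $\dot\psi\perp\psi$ we also have
$$\frac{|\langle\psi|Y|\dot\psi\rangle|}{y}\le\frac{\sqrt{\langle Y^2\rangle-y^2}}{y}\le\sqrt{\frac{1-y}{y}}\le\frac1{\sqrt3}.\tag{11}$$
Thus $|\alpha(\dot\psi)|\le1/(2\pi\sqrt3)<0.1$, and (10) gives $\mathbb E|Z|\le D+CA$.

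Finally, App. A constructs sets obeying (7) with $\epsilon=1$ and $\mathbb E|M_j|\le CB\,2^{jd}$. Choosing $e^\lambda=2^{d+1}$ in (8) proves (3). The explicit constants of (4) are derived from (8) in App. B, and the optimality of $m!$ is shown in App. C. $\square$

***Relation to Planck's rule and to the degree bound.—*** Optical coherent states resolve the identity with the measure $dV/(4\pi)^m$, so $V/(4\pi)^m$ is the number of Planck cells. Counting one state per cell is ordinarily a semiclassical approximation. Theorem 3 makes it an upper bound for every holomorphic family of one complex parameter, with no symmetry and no limit. Theorem 2 shows that in higher dimension the worst violation of the rule is exactly a factor $m!$.

For a closed irreducible projective variety, $D$ is the degree, and classically the variety spans at most $D+m$ dimensions [14]. Our use of random linear sections comes from the proof of that fact. The classical statement does not apply to a bounded piece of a general family, whose span may be infinite dimensional however small its volume. Theorem 2 shows that the count survives, up to a boundary term, when dimension is replaced by $e^\chi$.

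For $d=2$, Eq. (6) is an isoperimetric inequality between Berry phase and length, of the kind studied in [15]. The use of the Berry curvature is what separates our results from [1–5]: by App. C, no inequality valid for all families and priors can bound $\chi$ through $V$ and $B$.

***Applications to quantum metrology.—*** Let a smooth two-parameter unitary $T_\phi$ act in parallel on $N$ finite-dimensional probes. The probes may be in any pure state, entangled with each other and with an ancilla. Since $F=O(N^2)$, the size of the QFI leaves room for the Heisenberg scaling $I(X,\Phi)\simeq2\ln N$ of the MI between the outcome $X$ and the parameters $\Phi$. The standard quantum limit is $\ln N$.

The Berry curvature, however, is a sum of single-probe terms. With $h_i=iT^\dagger\partial_iT$ one has $|U_{12}|\le2N\|[h_1,h_2]\|$. Therefore $V=O(N/\beta_{\min})$ and $B=O(N)$, and Theorem 1 gives
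$$I(X,\Phi)\le\ln N+2\ln(1/\beta_{\min})+O(1)$$
for every prior and measurement. Probes whose incompatibility stays bounded away from zero are thus confined to the standard quantum limit. Heisenberg scaling requires $\beta_{\min}=O(N^{-1/2})$.

As in [1], a bound on MI also bounds the Bayesian error. In the setting of Theorem 3, take a prior with differential entropy $H(\Phi)$. Since Gaussians maximize entropy, the mean square error matrix $\Sigma$ of any estimator obeys
$$\sqrt{\det\Sigma}\ge\frac{e^{H(\Phi)}}{2\pi e\,(1+V/4\pi+4L)}.$$

***Applications to communication.—*** Suppose that a sender picks letters from a region $\Omega\subset\mathbb C$ as in Theorem 3 and encodes them holomorphically. The Berry phase of the boundary loop, not reduced modulo $2\pi$, has magnitude $\gamma=V/2$. Since (4) holds for all priors, the capacity with collective decoding is at most $\ln(1+\gamma/2\pi+4L)$ nats per letter. The capacity of the whole alphabet is therefore limited by the phase and the length of the loop that encloses it.

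***Conclusions.—*** The geometric bound (1) extends from length to volume for pure-state families with nondegenerate Berry curvature, with the optimal power of $\beta_{\min}$ given in (2). For holomorphic families, (3) and (4) have the optimal volume coefficient. The best boundary coefficients, and the best volume coefficient for $0<\beta_{\min}<1$, remain open.

## References

[1] W. Górecki, X. Lu, C. Macchiavello, L. Maccone, *Mutual information bounded by Fisher information*, arXiv:2403.10248.

[2] S. Yu. Efroimovich, *Information contained in a sequence of observations*, Probl. Inf. Transm. **15** (1979).

[3] E. Aras, K.-Y. Lee, A. Pananjady, T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors*, arXiv:1902.08582.

[4] X. Lu, W. Górecki, C. Macchiavello, L. Maccone, *Number of bits returned by a quantum estimation*, arXiv:2403.17345.

[5] Z. Ren, Z. Chen, H. Guo, *The shape of information: global information geometric limits in multi-task quantum systems*, arXiv:2607.28961.

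[6] B. S. Clarke, A. R. Barron, J. Stat. Plan. Inference **41**, 37 (1994).

[7] K. Matsumoto, *A new approach to the Cramér–Rao type bound of the pure state model*, arXiv:quant-ph/9711008.

[8] A. Fujiwara, H. Nagaoka, J. Math. Phys. **40**, 4227 (1999).

[9] D. Haussler, M. Opper, Ann. Statist. **25**, 2451 (1997).

[10] M. Gromov, Invent. Math. **82**, 307 (1985).

[11] F. Almgren, *Optimal isoperimetric inequalities*, Indiana Univ. Math. J. **35**, 451 (1986).

[12] E. M. Chirka, *Complex Analytic Sets* (Kluwer, 1989).

[13] A. Edelman, E. Kostlan, Bull. Amer. Math. Soc. **32**, 1 (1995), Sec. 8.

[14] D. Eisenbud, J. Harris, *On varieties of minimal degree (a centennial account)*, Proc. Sympos. Pure Math. **46**, 3 (1987).

[15] P. Pai, F. Zhang, *Isoperimetric inequalities in quantum geometry*, arXiv:2503.16604.

## Appendix A: Construction of the sets in Eq. (7)

For $k\ge0$, fix a $2^{-k}$-net $N_k$ of the boundary states with $|N_k|\le B\,2^{k(d-1)}$. Join each element of $N_{k+1}$ by an edge to a parent in $N_k$ at distance at most $2^{-k}$.

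Every boundary state $\psi$ has an infinite chain of descendants $x_k\in N_k$ with $\delta(\psi,x_k)\le2^{1-k}$. Indeed, the ancestors of a point of $N_l$ nearest to $\psi$ satisfy this inequality for every $l$, and König's lemma applies.

Call an edge from $x\in N_k$ to its child $x'$ *long* if $\big||Gx|-|Gx'|\big|>(k+1)2^{-k}$. Let $M_j$ consist of:

1. all of $N_0$;
2. the parent in each long edge, together with its ancestors;
3. each $x\in N_k$, for any $k$, with $|Gx|\le(2^{j+2}+2k+4)2^{-k}$.

To check (7) with $\epsilon=1$, let $k\ge0$ be the least integer with $2^{1-k}\le2^{-j}|G\psi|$. It exists because $G$ is regular, and it suffices to show that $x_k\in M_j$. This is clear if $k=0$, or if the chain has a long edge from $x_k$ onward. Otherwise, minimality of $k$ gives
$$|Gx_k|\le|G\psi|+\sum_{l\ge k}(l+1)2^{-l}\le(2^{j+2}+2k+4)2^{-k},$$
so $x_k$ belongs to the third group.

It remains to count. The first group has at most $B$ elements.

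For an edge leaving $N_k$ we can choose phases so that $|x-x'|^2\le2\cdot4^{-k}$. A Gaussian tail bound for $G(x-x')$ shows that the edge is long with probability at most $Ce^{-k^2/C}$. The second group therefore has expected size at most
$$\sum_k(k+1)\,|N_{k+1}|\,Ce^{-k^2/C}\le CB.$$

For a boundary state $x$, the vector $Gx\in\mathbb C^m$ has independent components of variance at least $3/4$. Hence $\Pr(|Gx|\le t)\le Ct^d$, and the third group has expected size at most
$$\sum_kB\,2^{k(d-1)}\cdot C\,2^{jd}(k+1)^d2^{-kd}\le CB\,2^{jd}.$$

## Appendix B: Obtaining Eq. (4)

Here $m=1$ and $D=V/4\pi$. Parametrize the boundary by Fubini–Study arc length $s$, of total length $\ell=L/2$. Choose phases locally so that $\dot\psi\perp\psi$ and $|\dot\psi|=1$.

*The case $L\ge1$.* Points spaced by at most $\pi/3$ form a $\frac12$-net, and $\lceil3\ell/\pi\rceil<1+\ell$. For small $\eta$ we thus have $\operatorname{Tr}Y\le1+\ell$. By (10) and (11), $\mathbb E|Z|\le D+0.1\ell$.

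Write $\xi=G\psi$. By (11), $\dot\xi=c\,\xi+\zeta$, where $|c|\le1/\sqrt3$ and $\zeta$ is a complex Gaussian of variance at most one, independent of $\xi$. Therefore
$$\mathbb E\frac1{|\xi|}=\sqrt{\frac\pi y}<2.05,\qquad \mathbb E\Big|\frac{d\ln|\xi|}{ds}\Big|\le\frac1{\sqrt3}+\frac1{\sqrt\pi}\sqrt{\frac\pi y}\le\sqrt3 .$$
Consider on the boundary the measure
$$d\mu_j=2^{j+1}\frac{ds}{|\xi|}+\big|d\ln|\xi|\big|,$$
and let $M_j$ consist of $\lceil\mu_j(\partial\Omega)/2\rceil$ points equally spaced in $\mu_j$. Then
$$\mathbb E|M_j|\le1+(2.05\cdot2^j+0.87)\,\ell .$$

Each boundary point $w$ is joined to $M_j$ by an arc of measure at most one. If $\ln|\xi|$ has total variation $t$ on this arc, then $|\xi|\le e^t|\xi(w)|$ along it. Its length is therefore at most
$$2^{-j-1}(1-t)e^t|\xi(w)|\le2^{-j-1}|\xi(w)|.$$
So (7) holds with $\epsilon=\frac12$. Taking $e^\lambda=4$ gives $e^\kappa-1=4^{1/3}-1<0.6$, and (8) becomes
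$$e^\chi\le D+0.1\ell+\tfrac43+5.26\,\ell+0.6(1+\ell)\le D+2+3L\le1+D+4L .$$

*The case $L<1$.* The argument only needs $L$ to be an upper bound on the length, so we may assume $L>0$. All boundary states lie within distance $L/4$ of any one of them. By a generic small perturbation of that state, we can choose a unit vector $u$ within $L/2$ of all of them such that $G=\langle u|$ is regular.

We apply (8) with this deterministic $G$ and $Y=|u\rangle\langle u|$. Again $y\ge3/4$ on the boundary. Equation (10) now holds by the argument principle, so $|Z|\le D+0.05L$.

Let $M_0=\{u\}$, and for $j\ge1$ let $M_j$ consist of $2^j$ equally spaced boundary states. Then $\delta(\psi,M_j)\le2^{-j}L/2$, so (7) holds with $\epsilon=L/\sqrt3$. Take $e^\lambda=4/L$, for which $\kappa=\frac49L^2\ln(4/L)\le L$. We get
$$e^\chi\le D+0.05L+\frac1{1-L/2}+(e^L-1)\le1+D+4L .$$

## Appendix C: Optimality

*The exponent in Theorem 1.* Let $u(t)$, $0\le t\le1$, be a smooth curve of real unit vectors that is constant near $t=0$ and passes through $n$ orthonormal vectors. On the unit ball of $\mathbb C^m$, for small $\varepsilon>0$, set
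$$\psi_z=\sqrt{1-\varepsilon^2|z|^2}\;u(|z|)\ \oplus\ \varepsilon z .$$
Only the second summand contributes to $U$, so $\sqrt{\det U}=(2\varepsilon)^d$. The QFI is at most $4\varepsilon^2$ in the $d-1$ angular directions, and it is bounded uniformly in $\varepsilon$ in the radial one. Hence, with constants $C_n$ depending also on $n$,
$$V\le C_n\varepsilon^{d-1},\qquad\beta_{\min}\ge\varepsilon/C_n,\qquad B\le C.$$
For any $q<d-1$ we get $V/\beta_{\min}^q\to0$ as $\varepsilon\to0$. Meanwhile, a uniform prior on $n$ suitable points gives $\chi\to\ln n$. Since $n$ is arbitrary, the exponent $q$ is impossible.

*The factor $m!$ in Theorem 2.* On the unit ball, write $z=(z_1,z')$ and take
$$f(z)=\big(z_1^k-\sigma^k,\ z',\ \varepsilon q_1(z_1),\dots,\varepsilon q_k(z_1)\big),$$
where $0<\sigma<1$ and the $q_i$ are the Lagrange polynomials of the $k$ roots of $z_1^k=\sigma^k$. This $f$ has no zeros, since $\sum_i q_i=1$. At the roots, with $z'=0$, the states are orthogonal, so $\chi=\ln k$ is attained.

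For a generic $G$, eliminating $z'$ from $Gf=0$ leaves one polynomial equation of degree at most $k$ in $z_1$, and each root determines $z'$. Thus (9) with $Y=1$ gives $D\le k$.

We claim that $B$ can be bounded independently of $k$. Choosing first $\sigma$ and then $\varepsilon$ small, we make $f$ lie within any prescribed $C^1$ distance $\tau$ of $(z_1^k,z',0)$ on the unit sphere. The limiting states are constant along the orbits $t\mapsto(e^{it}z_1,e^{ikt}z')$. Parametrizing the sphere by $t$ and the $(d-2)$-dimensional slice $z_1\ge0$ gives
$$A\le C_k\tau,\qquad n(r)\le C_k\,r^{2-d}(1+\tau/r).$$
The limiting states also lie in a fixed $\mathbb{CP}^{m-1}$. Hence $n(r)\le Cr^{2-d}$ for $r\ge C_k\tau$, with $C$ independent of $k$.

Use the first estimate of $n(r)$ for $r\le1/C_k$ and the second otherwise. For small $\tau$ this gives $B\le C$. If (3) held with $c$ in place of $m!$, we would have $k\le ck/m!+O(1)$ for all $k$. Hence $c\ge m!$.

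*Odd dimensions.* Let $d=2m+1\ge3$. Take the coherent states of $m+1$ optical modes whose amplitudes lie on an ellipsoid in $\mathbb C^{m+1}$ with semiaxes $R,\varepsilon,\dots,\varepsilon$. There is no boundary. As on every real hypersurface, the pair $(F,U)$ has one fixed normal form at all points, with $U$ of rank $d-1$. The volume is $O(R\varepsilon^{d-1})$, which tends to zero with $\varepsilon$. Yet for large $R$ the family contains arbitrarily many almost orthogonal states, whatever the value of $\varepsilon$. No volume integral of a pointwise invariant of $(F,U)$ can therefore bound $\chi$.
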